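# Differential Privacy Is Undecidable for Loops with Two Resampled Gaussian Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhusal, Chadha, Sistla and Viswanathan showed that $(\epsilon,\delta)$-differential privacy of loop-free Gaussian programs with finite inputs and outputs is *almost decidable*: it can be decided unless $\delta$ is one of finitely many critical values. They left unbounded loops open. We show that almost decidability extends to loops that terminate almost surely, but that the exception then cannot be removed, even for programs with no arithmetic on real numbers and no integer variables.

For every rational privacy budget and every rational $\delta\in(0,1)$, the problem is $\Pi^0_1$-complete for programs with one input bit, one output bit, finite control, and one loop that is stopped by a fair coin. These programs draw all their samples from a single centred Gaussian and keep two of them as thresholds. They can only redraw a threshold, or compare a fresh sample with a threshold or with zero. An analogous result holds for pure differential privacy with Laplace noise. For privacy claims that range over all input lengths, no algorithm separates perfect privacy from the failure of every nontrivial guarantee.

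The proof makes each noisy threshold act as an exact integer counter through cancellation between execution paths. Assuming Schanuel's conjecture, two thresholds are necessary: with one, the problem is decidable for a single centred Gaussian and for Laplace noise.

## 1 Introduction

Differential privacy [10, 11] limits how much the output of a computation can depend on one person's data. Its proofs are easy to get wrong, as the many faulty variants of the Sparse Vector Technique show [16]. This has motivated a search for classes of programs whose privacy an algorithm can decide.

Two results are the starting point of this paper. Both concern programs with finite inputs and outputs. Barthe et al. [3] showed that privacy is undecidable for a language with integer arithmetic and loops. They also showed that it is decidable for Laplace noise if no real or integer variable is assigned inside a loop. Bhusal et al. [4] treated Gaussian noise. For a loop-free language, DiPGauss, they gave a procedure that succeeds for all but finitely many values of the error parameter. Unbounded loops are the first extension they propose.

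Arithmetic inside a loop gives counters, and hence undecidability. Many privacy algorithms, however, do no arithmetic on their noisy values. They compare noisy queries with noisy thresholds and occasionally redraw a threshold [11]. Such a program has finitely many control states, and every path of its control graph is feasible. If a coin stops its loop, as in private selection [15], then termination is not in question either. We ask whether privacy is decidable for these programs.

We use the setting of [4]. A program $P$ depends on a *privacy parameter* $\epsilon$, which scales its noise. Given a *privacy budget* $\epsilon_{\rm prv}$ and an *error parameter* $\delta$, it is $(\epsilon_{\rm prv},\delta)$-differentially private if

$$\Pr[P(u)\in E]\le e^{\epsilon_{\rm prv}}\Pr[P(u')\in E]+\delta \tag{1}$$

for all adjacent inputs $u,u'$ and all sets $E$ of outputs.

**Contributions.** We first observe that almost decidability extends to all programs that terminate almost surely (Proposition 3). This follows from [4] by truncation.

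Our main result is that the word "almost" cannot be dropped. From a two-counter machine $M$ we construct a program with two Gaussian thresholds and one coin-controlled loop. Its output is an exactly fair bit if $M$ does not halt, and is biased towards $1$ if $M$ halts (Theorem 4). This has the following consequences.

- For programs of this form with one input bit and one output bit, checking (1) is $\Pi^0_1$-complete for all rational parameters with $0<\delta<1$. With Laplace noise, the same holds for pure $\epsilon$-differential privacy (Theorem 5).
- The numerical precision needed to expose a violation has no computable bound. It is also undecidable whether a DiPGauss program with one bounded for-loop is private for every value of the bound (Corollary 6).
- For claims made for all input lengths, or for all $\epsilon$, slack does not help. For instance, no algorithm separates programs that are $(0,0)$-private at every input length from programs that violate every guarantee with $\delta<1$ at some length (Theorem 7).

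The program never stores the value of a counter. It guesses a computation of $M$ and keeps a sixth root of unity, the *phase*, in its finite control. Conditioned on a threshold, the expected phase contains a power of a complex number that depends on that threshold, and the counter is the exponent. Redrawing the threshold integrates this power, and the integral vanishes unless the counter is zero. Every incorrect computation therefore contributes exactly zero to the bias.

Finally, assuming Schanuel's conjecture, privacy is decidable with one threshold in both classes covered by Theorem 5 (Theorem 10).

Our construction needs the thresholds and the queries compared with them to have the same distribution. It also needs a loop, so exact decidability for a single loop-free DiPGauss program is not settled here.

**Organization.** Section 2 fixes notation, and Section 3 shows the cancellation on a small example. Section 4 defines the programs. Section 5 derives the results on privacy from Theorem 4, which is proved in Section 6. Section 7 treats one threshold. Sections 8 and 9 discuss related work and open problems.

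## 2 Preliminaries

**Distributions.** We write $\mathcal N(\mu,\sigma)$ for the Gaussian distribution with mean $\mu$ and standard deviation $\sigma$. We write $\mathrm{Lap}(\mu,b)$ for the distribution with density $e^{-|y-\mu|/b}/(2b)$. If $Y$ has a continuous distribution function $F$, then $F(Y)$ is uniform on $[0,1]$.

**Differential privacy.** Input and output sets are finite, and inputs carry an adjacency relation $\Phi$. When the input is one bit, $0$ and $1$ are adjacent in both orders.

**Definition 1.** Let $\epsilon>0$, $\epsilon_{\rm prv}\ge0$ and $\delta\in[0,1]$. A program $P$ with parameter $\epsilon$ is *$(\epsilon_{\rm prv},\delta)$-private* if (1) holds for all $(u,u')\in\Phi$ and all $E$. The *differential privacy problem* is to decide this, given $P$, $\Phi$ and rational $\epsilon,\epsilon_{\rm prv},\delta$.

By [4, Lemma 2], $P$ is $(\epsilon_{\rm prv},\delta)$-private exactly when $\Delta\le\delta$, where

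$$\Delta=\max_{(u,u')\in\Phi}\ \sum_o\max\bigl(\Pr[P(u)=o]-e^{\epsilon_{\rm prv}}\Pr[P(u')=o],\,0\bigr). \tag{2}$$

**Two-counter machines.** Such a machine has two counters over $\mathbb N$, both initially zero, and a finite list of instructions. An instruction halts, increments a counter, or branches on whether a counter is zero and decrements it if it is not. Non-halting is $\Pi^0_1$-complete, that is, complete for the complements of recursively enumerable sets [17].

**Elementary numbers.** These are needed only in Section 7. Consider a square system of equations over $\mathbb C$, each either polynomial over $\mathbb Q$ or of the form $y=e^z$. An *elementary number* is the value of a rational polynomial at a nonsingular solution of such a system. It is presented by the polynomial, the system and a box isolating the solution. Elementary numbers are effectively closed under field operations, exponentials, specified logarithms and specified simple roots of polynomials. They can be approximated to any precision.

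Schanuel's conjecture states that if $z_1,\dots,z_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n$.

**Theorem 1 (Richardson [19]).** *If Schanuel's conjecture holds, it is decidable whether an elementary number is zero.*

## 3 Motivating Example: Counting Queries Below a Noisy Threshold

Algorithm 1 draws a threshold and counts, modulo six, how many of $N$ noisy queries fall below it.

```
Algorithm 1: Counting modulo six
  t ← N(0, 1/ε);  k ← 0
  repeat N times
      r ← N(0, 1/ε)
      if r < t then k ← k + 1 mod 6
```

Let $F$ be the distribution function of the noise and put $x=F(t)$. Then $x$ is uniform on $[0,1]$. Given $x$, the queries fall below $t$ independently, each with probability $x$. Throughout the paper, let

$$\omega=e^{\mathrm i\pi/3},\qquad \zeta(x)=(1-x)+\omega x.$$

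Since $\omega+\bar\omega=1$, we have

$$|\zeta(x)|^2=1-x(1-x)\ge\tfrac34. \tag{3}$$

Each query multiplies the conditional expectation of the phase $\omega^k$ by $\zeta(x)$. Hence

$$\mathbb E[\omega^k]=\int_0^1\zeta(x)^N\,dx.$$

This is zero for $N=5,11,17,\dots$, because the number of queries below $t$ is uniform on $\{0,\dots,N\}$. The integral also makes sense for negative exponents. There the pattern continues, with exactly one exception.

**Lemma 2.** *For every integer $n$,*

$$(1+\omega)\int_0^1\zeta(x)^{6n-1}\,dx=\begin{cases}\pi/\sqrt3&\text{if }n=0,\\ 0&\text{if }n\ne0.\end{cases}$$

*Proof.* The function $\zeta$ has positive real part, with $\zeta(0)=1$, $\zeta(1)=\omega$ and $\zeta'=\omega-1$. For $n\neq0$ the integral equals

$$\frac{\omega^{6n}-1}{6n(\omega-1)}=0.$$

For $n=0$ it equals $\operatorname{Log}(\omega)/(\omega-1)=\mathrm i\pi/(3(\omega-1))$. The claim follows because $(1+\omega)/(\omega-1)=-\mathrm i\sqrt3$. ∎

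Lemma 2 is an exact test of whether $n=0$. Six queries increment $n$. To decrement it, a program must cancel the effect of a query by multiplying the expected phase by a constant multiple of $1/\zeta(x)$. By (3),

$$\frac1{\zeta(x)}=\overline{\zeta(x)}\,\sum_{h\ge0}\bigl(x(1-x)\bigr)^h.$$

Section 6 shows that a loop stopped by a fair coin can sum this series.

## 4 Program syntax and semantics

### 4.1 Syntax

DiPGauss [4] has real variables, and finite variables that range over a finite set $\mathsf{DOM}\subset\mathbb Q$. Inputs and outputs are finite variables. Its statements are assignments, conditionals, sequencing, and sampling from $\mathcal N(\mu,a/\epsilon)$ or $\mathrm{Lap}(\mu,a/\epsilon)$. Here $\mu$ is a finite variable and $a$ is a positive rational. Real expressions are affine.

We add while-loops and allow variables to be reassigned. We also write elements of $\mathsf{DOM}$ in place of finite variables. Any update of finite data can be expressed by case analysis.

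**Definition 2.** An *$m$-threshold program* has real variables $t_1,\dots,t_m$ and $r$, which occur only in statements of two kinds.

- A *redraw* assigns a fresh sample to some $t_j$.
- A *test* assigns a fresh sample to $r$ and immediately branches on $r<v$, where $v$ is a threshold $t_j$, a finite variable or a constant.

The program is *centred Gaussian* if all samples come from $\mathcal N(0,1/\epsilon)$ and each $v$ is a threshold or $0$. It is *Laplace* if all samples are Laplace, with any means and scales.

We write $\mathsf{below}(v)$ for the bit $[r<v]$, where $r$ is a fresh sample from $\mathcal N(0,1/\epsilon)$, or from $\mathrm{Lap}(0,1/\epsilon)$ in a Laplace program. Thus $\mathsf{coin}:=\mathsf{below}(0)$ is a fair bit. A fixed number of coins gives any dyadic probability.

**Definition 3.** A program is *geometric* if it has the form

$$S_0;\ \ \textsf{while coin do } S_1 \textsf{ end};\ \ S_2,$$

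where $S_0,S_1,S_2$ are loop-free.

Both definitions are syntactic.

### 4.2 Semantics

Each execution of a sampling statement uses fresh independent noise. We assume that variables are assigned before they are read, along every syntactic path. A program is *terminating* if it stops with probability one on every input and for every $\epsilon$.

In a geometric program, the number $K$ of iterations satisfies

$$\Pr[K\ge n]=2^{-n},$$

and $K$ is independent of the noise used by $S_0,S_1,S_2$. Geometric programs are therefore terminating, and execute their loop body once on average.

A *control state* is a program location together with the values of the finite variables. In a threshold program, both outcomes of every test have positive probability, whatever the thresholds are. So an output is possible exactly when it is reachable in the finite graph of control states.

## 5 Checking differential privacy for programs with loops

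### 5.1 Almost decidability

**Proposition 3.** *For terminating programs and rational $\epsilon,\epsilon_{\rm prv}$, the number $\Delta$ in (2) can be computed to any precision. Hence a single procedure, given such a program and a rational $\delta$, decides privacy whenever $\delta\ne\Delta$. For geometric programs, the differential privacy problem is in $\Pi^0_1$.*

*Proof.* Unroll every loop $n$ times, and set a new output flag if some loop would need another iteration. After renaming variables, the result is a DiPGauss program. Its output probabilities can be computed to any precision by [4, Theorem 8].

Fix an input $u$. Let $a_n(o)$ be the probability of output $o$ with the flag unset, and let $f_n$ be the probability that the flag is set. Then

$$a_n(o)\le\Pr[P(u)=o]\le a_n(o)+f_n.$$

Termination gives $f_n\to0$. We can therefore search for an $n$ at which $f_n$ is certified to be as small as required. This approximates each output probability, and hence $\Delta$. Successive approximations eventually certify $\Delta>\delta$ or $\Delta<\delta$ if either holds. ∎

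### 5.2 Undecidability

All our lower bounds follow from the next theorem, whose proof is postponed to Section 6.

**Theorem 4.** *From a two-counter machine $M$ one can compute a geometric, centred Gaussian, 2-threshold program $C_M$ with no input and one output bit $c$, such that for every $\epsilon>0$*

$$\Pr[c=1]=\frac{1+\beta_M}2.$$

*The number $\beta_M$ does not depend on $\epsilon$. It is zero if $M$ does not halt and positive if $M$ halts. The same holds with $\mathrm{Lap}(0,1/\epsilon)$ in place of $\mathcal N(0,1/\epsilon)$.*

In particular, equivalence of such programs is undecidable, even when one of the two is a single coin toss.

**Theorem 5.** *Consider geometric 2-threshold programs with one input bit and one output bit, and fix a rational $\epsilon>0$.*

1. *For every rational $\epsilon_{\rm prv}\ge0$ and every rational $\delta\in(0,1)$, deciding $(\epsilon_{\rm prv},\delta)$-privacy is $\Pi^0_1$-complete for centred Gaussian programs.*
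2. *Deciding $(\epsilon,0)$-privacy is $\Pi^0_1$-complete for Laplace programs, even if the input is used only as the mean of samples. It is also undecidable whether such a program is $(\epsilon,0)$-private for all $\epsilon>0$.*

*Proof.* Membership in $\Pi^0_1$ is Proposition 3. In both parts we construct a program that is private exactly when $\beta_M=0$.

*Part 1.* Choose a dyadic $\kappa$ with $0<\kappa<\min(\delta,1-\delta)$, and put

$$\delta'=\frac{\delta-\kappa/2}{1-\kappa}\in(0,1).$$

Write $\delta'=\sum_{n\ge0}d_n2^{-n-1}$ with $d_n\in\{0,1\}$. Since $\delta'$ is rational, the digits are eventually periodic. We can therefore add finite variables to the loop of $C_M$ so that $d_K$ is known on exit. As $\Pr[K=n]=2^{-n-1}$, we have $\Pr[d_K=1]=\delta'$.

After computing $c$, set $z=c$ with probability $\kappa$, and $z=d_K$ otherwise. Then

$$p:=\Pr[z=1]=\kappa\,\frac{1+\beta_M}{2}+(1-\kappa)\delta'=\delta+\frac{\kappa\beta_M}2.$$

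On input $u$, output $u\wedge z$. The output is $1$ with probability $p$ when $u=1$, and is never $1$ when $u=0$. In (2), the pair $(1,0)$ gives $p$. The pair $(0,1)$ gives $\max(1-e^{\epsilon_{\rm prv}}(1-p),0)\le p$. Hence $\Delta=p$, and $\Delta\le\delta$ exactly when $\beta_M=0$.

*Part 2.* Run the Laplace version of $C_M$. Then make two tests, with independent samples $Y,Y'$ from $\mathrm{Lap}(u,1/\epsilon)$, to obtain the bits

$$A=[Y\ge1],\qquad B=[Y'\ge0].$$

Output $A\wedge[B=c]$.

The probability that $A=1$ is $1/2$ for $u=1$ and $e^{-\epsilon}/2$ for $u=0$. With $s=1-e^{-\epsilon}>0$, we have $\Pr[B=1]=(1+su)/2$, and so $\Pr[B=c]=(1+\beta_Msu)/2$. Therefore

$$\frac{\Pr[P(1)=1]}{\Pr[P(0)=1]}=e^{\epsilon}(1+\beta_Ms).$$

If $\beta_M>0$, this violates $(\epsilon,0)$-privacy for every $\epsilon$. If $\beta_M=0$, then on both inputs $[B=c]$ is a fair bit independent of $Y$. The output is then distributed as a post-processing of the Laplace mechanism $Y$, so it is $(\epsilon,0)$-private for every $\epsilon$. ∎

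**Corollary 6.** *Fix parameters as in Theorem 5(1).*

1. *There is no computable function $\varrho$ such that every program $P$ in that class satisfies $\Delta\le\delta$ or $\Delta\ge\delta+2^{-\varrho(P)}$.*
2. *Given loop-free centred Gaussian 2-threshold statements $S_0,S_1,S_2$, it is undecidable whether the DiPGauss program "$S_0$; repeat $S_1$ $N$ times; $S_2$" is $(\epsilon_{\rm prv},\delta)$-private for every $N$. This holds with one input bit and one output bit.*

*Proof.* Given such a function $\varrho$, approximating $\Delta$ to within $2^{-\varrho(P)-2}$ would decide privacy. This proves the first claim.

For the second, take the program from the proof of Theorem 5(1). Move the loop coin into the body, and let a finite variable record that the loop has stopped. If it has not stopped after $N$ repetitions, output $0$. The probability $p_N$ of output $1$ on input $1$ increases to $p$, and $\Delta=p_N$ as before. So all the programs are private exactly when $p\le\delta$. ∎

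### 5.3 Claims with slack

By Proposition 3, the difficulty for one program at fixed parameters lies at the single value $\delta=\Delta$. Privacy theorems, however, are normally stated for all input lengths and all $\epsilon$. Under either quantifier, undecidability persists with an arbitrarily large gap.

For a program $Q$ with one input bit, let $Q^N$ run $Q$ independently on each entry of a vector in $\{0,1\}^N$ and output all $N$ results. As for the Sparse Vector Technique in [4], any two such vectors are adjacent, since their entries differ by at most one.

**Theorem 7.** *From $M$ one can compute geometric 2-threshold programs $Q_M$ and $R_M$ with Gaussian noise, one input bit and one output bit, such that $Q_M$ uses its input only as the mean of one sample and the following hold.*

*If $M$ does not halt, then $R_M$ and all $Q_M^N$ are $(0,0)$-private for every $\epsilon$. If $M$ halts, then:*

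1. *for all $\epsilon>0$, $\epsilon_{\rm prv}\ge0$ and $\delta<1$, the program $Q_M^N$ is not $(\epsilon_{\rm prv},\delta)$-private once $N$ is large enough;*
2. *for all nonnegative functions $f,g$ that tend to $0$ as $\epsilon\to0$, the program $R_M$ is not $(f(\epsilon),g(\epsilon))$-private once $\epsilon$ is small enough.*

*Proof.* Both programs first run $C_M$. Then $Q_M$ draws $Y$ from $\mathcal N(u,1/\epsilon)$, sets $B=[Y\ge0]$ and outputs $[B=c]$. The program $R_M$ outputs $[u=c]$. If $\beta_M=0$, each output is a fair bit on either input, which proves the first assertion.

Suppose $\beta_M>0$, and put $s=2\Pr[\mathcal N(1,1/\epsilon)\ge0]-1>0$. Then $\Pr[Q_M(u)=1]=(1+\beta_Msu)/2$. Let $E$ be the event that the fraction of ones in the output of $Q_M^N$ exceeds $1/2+\beta_Ms/4$. By the law of large numbers, the probability of $E$ tends to $1$ on input $1^N$ and to $0$ on input $0^N$. So (1) fails for large $N$.

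For $R_M$, as $\epsilon\to0$ we have

$$\Pr[R_M(1)=1]-e^{f(\epsilon)}\Pr[R_M(0)=1]=\frac{1+\beta_M}2-e^{f(\epsilon)}\,\frac{1-\beta_M}2\ \longrightarrow\ \beta_M.$$

This difference eventually exceeds $g(\epsilon)$. ∎

## 6 Simulating Counters with Noisy Thresholds

We now prove Theorem 4. Lemma 2 can certify that a counter is zero, but not that it is nonzero or nonnegative. We first remove the need for those two checks.

### 6.1 Integer counters with zero tests

Consider words over the letters $\mathsf{inc}_j,\mathsf{dec}_j,\mathsf{zero}_j$, for $j=1,2$. A word acts on two counters over $\mathbb Z$, where $\mathsf{inc}_j$ adds one to counter $j$ and $\mathsf{dec}_j$ subtracts one. The word is *valid* if, starting from $(0,0)$, counter $j$ is zero at every occurrence of $\mathsf{zero}_j$. The next lemma is a form of Minsky's prime encoding [17].

**Lemma 8.** *From $M$ one can compute a regular language $L_M$, all of whose words end in $\mathsf{zero}_1\mathsf{zero}_2$, that contains a valid word exactly when $M$ halts.*

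*Proof.* For integers $p,p'\ge1$ and $h\ge0$, let

$$G(p,p',h)=(\mathsf{dec}_1^{\,p}\,\mathsf{inc}_2)^*\ \mathsf{dec}_1^{\,h}\ \mathsf{zero}_1\ (\mathsf{dec}_2\,\mathsf{inc}_1^{\,p'})^*\ \mathsf{zero}_2\ \mathsf{inc}_1^{\,h}.$$

Start from $(n,0)$, and suppose the two stars are taken $y$ and $y'$ times. Both zero tests succeed exactly when $n=py+h$ and $y'=y$. In that case the counters end at $(p'y+h,0)$.

Represent the counter values $(a,b)$ of $M$ by $(2^a3^b,0)$. For an instruction, let $p\in\{2,3\}$ be the prime of the counter it uses. Label the edges of the control graph of $M$ as follows.

- An increment gets $G(1,p,0)$, which multiplies $n$ by $p$.
- A nonzero branch gets $G(p,1,0)$. It can be passed exactly when $p\mid n$, and it divides $n$ by $p$.
- A zero branch gets $\bigcup_{h=1}^{p-1}G(p,p,h)$. It can be passed exactly when $p\nmid n$, and it preserves $n$.

A word of $L_M$ consists of $\mathsf{inc}_1$, then a word labelling a path from the first instruction to a halting one, then a word of $\mathsf{dec}_1^*\,\mathsf{zero}_1\mathsf{zero}_2$. By induction along the path, a valid word follows the actual computation of $M$. Conversely, a halting computation yields a valid word. ∎

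### 6.2 The program

Apply to $L_M$ the substitution

$$\mathsf{inc}_j\mapsto\mathsf{Mul}_j^{\,6},\qquad \mathsf{dec}_j\mapsto\mathsf{Div}_j^{\,6},\qquad \mathsf{zero}_j\mapsto\mathsf{Div}_j\,\mathsf{New}_j. \tag{4}$$

The image is regular and does not contain the empty word. It is therefore the set of labels of the paths from $\mathsf{start}$ to $\mathsf{final}$ in a computable finite graph $H$, in which each edge carries one letter and no edge leaves $\mathsf{final}$. Choose $\ell$ so that every out-degree is at most $2^\ell$.

Algorithm 2 is the program $C_M$. Its finite variable $pc$ holds a vertex of $H$, an edge of $H$, or the value $\mathsf{dead}$. Its finite variable $k$ is an integer modulo six. Each iteration executes exactly one case.

```
Algorithm 2: The program C_M
  t1 ← N(0,1/ε);  t2 ← N(0,1/ε);  k ← 0;  pc ← start
  while coin do
      case pc is final or dead:
          skip
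      case pc is any other vertex:
          toss ℓ coins, giving each outgoing edge probability 2^(−ℓ)
          pc ← the chosen edge, or dead if none is chosen
      case pc is an edge labelled Mul_j:
          k ← k + below(t_j);  pc ← target(pc)
      case pc is an edge labelled New_j:
          k ← k + coin;  t_j ← N(0,1/ε);  pc ← target(pc)
      case pc is an edge labelled Div_j:
          b1 ← below(t_j);  b2 ← below(t_j);  b3 ← below(t_j)
          if b1 = b2 then                    // otherwise stay on this edge
              if b3 = b1 then go ← coin ∧ coin else go ← coin ∨ coin
              if go then { k ← k − below(t_j);  pc ← target(pc) }
              else pc ← dead
  end
  if pc = final then c ← 1 with probability (1 + Re ω^k)/2, and 0 otherwise
  else c ← coin
```

The probabilities $(1+\operatorname{Re}\omega^k)/2$ lie in $\{0,\frac14,\frac34,1\}$, so two coins suffice for the last step. Thus $C_M$ is a geometric, centred Gaussian, 2-threshold program.

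### 6.3 Computing the bias

Imagine running the loop body forever, without the loop coin. Suppose $pc$ has just become an edge whose label has subscript $j$, and condition on $F(t_j)=x$. Let $T$ be the number of iterations executed with $pc$ on this edge, and let $J$ be the amount added to $k$ during them. Define the *weight* of the edge as

$$w(x)=\mathbb E\bigl[\,2^{-T}\omega^J\cdot\mathbf 1\{pc\text{ moves on to the target of the edge}\}\,\bigr].$$

The factor $2^{-T}$ will account for the loop coin.

**Lemma 9.** *Edges labelled $\mathsf{Mul}_j$, $\mathsf{New}_j$ and $\mathsf{Div}_j$ have weights*

$$\frac{\zeta(x)}2,\qquad\frac{1+\omega}4,\qquad\frac1{8\,\zeta(x)},$$

*respectively.*

*Proof.* The first two kinds of edge take one iteration. For them, $\mathbb E[\omega^J]$ equals $\zeta(x)$ and $(1+\omega)/2$, respectively.

For $\mathsf{Div}_j$, put $q=x(1-x)$. In one iteration,

$$\Pr[b_1\ne b_2]=2q,\qquad\Pr[b_1=b_2=b_3]=1-3q,\qquad\Pr[b_1=b_2\ne b_3]=q.$$

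So the iteration stays on the edge with probability $2q$. It moves to the target with probability

$$\tfrac14(1-3q)+\tfrac34q=\tfrac14.$$

When it moves, it subtracts a fresh bit $\mathsf{below}(t_j)$ from $k$, which contributes the factor $(1-x)+\bar\omega x=\overline{\zeta(x)}$. Summing over the number $h$ of iterations that stay, and using (3), we get

$$w(x)=\sum_{h\ge0}2^{-h-1}(2q)^h\cdot\frac14\,\overline{\zeta(x)}=\frac{\overline{\zeta(x)}}{8(1-q)}=\frac1{8\,\zeta(x)}.\qquad∎$$

*Proof of Theorem 4.* Let $W=\omega^k$ if $pc=\mathsf{final}$ when the loop exits, and let $W=0$ otherwise. The last step of the program gives

$$\Pr[c=1]=\tfrac12\bigl(1+\operatorname{Re}\mathbb E[W]\bigr).$$

We show that $\beta_M:=\mathbb E[W]$ is real and has the required properties.

*Decomposition into paths.* In the run of the body without the loop coin, let $\tau$ be the number of iterations needed to reach $\mathsf{final}$. From then on $pc$ and $k$ stay fixed; write $k_\tau$ for this value of $k$. The number $K$ of actual iterations is independent of this run, and $\Pr[K\ge n]=2^{-n}$. Hence

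$$\mathbb E[W]=\sum_\gamma V(\gamma),\qquad V(\gamma)=\mathbb E\bigl[2^{-\tau}\omega^{k_\tau}\,\mathbf 1\{\text{the run reaches }\mathsf{final}\text{ along }\gamma\}\bigr]. \tag{5}$$

Here $\gamma$ ranges over the paths of $H$ from $\mathsf{start}$ to $\mathsf{final}$. The sum converges absolutely, because the events are disjoint and the integrands have modulus at most one.

*The contribution of one path.* Sample in advance all the values that $t_1$ and $t_2$ will receive. Let $x_{j,0},x_{j,1},\dots$ be the images under $F$ of the successive values of $t_j$. All these variables are independent and uniform on $[0,1]$.

Fix $\gamma$, and condition on all the $x_{j,a}$. An edge of $\gamma$ with subscript $j$ sees $x_{j,a}$, where $a$ is the number of earlier $\mathsf{New}_j$ edges on $\gamma$. This index depends only on $\gamma$. Different iterations use independent query samples, so the conditional expectation in (5) is a product over the edges of $\gamma$, counted with multiplicity. Each edge contributes its weight, and a further factor $2^{-\ell-1}$ for the iteration that selects it.

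The label of $\gamma$ is the image under (4) of a word $v\in L_M$. For each $j$, take the letters of $v$ with subscript $j$ and cut them into *blocks*, ending a block at each $\mathsf{zero}_j$. No letters are left over, since $v$ ends in $\mathsf{zero}_1\mathsf{zero}_2$. For a block $B$, let $n_B$ be its number of increments minus its number of decrements.

All edges that come from one block see the same variable $x$, and different blocks see different variables. By (4) and Lemma 9, the weights from $B$ multiply to a positive rational constant times $(1+\omega)\zeta(x)^{6n_B-1}$. Integrating over the independent variables gives

$$V(\gamma)=a_\gamma\prod_B\left((1+\omega)\int_0^1\zeta(x)^{6n_B-1}\,dx\right)$$

for a positive rational $a_\gamma$ that depends only on $\gamma$ and $\ell$.

*Conclusion.* By Lemma 2, $V(\gamma)$ is a positive real number if every $n_B$ is zero, and $V(\gamma)=0$ otherwise. The counters start at zero, so every $n_B$ is zero exactly when $v$ is valid. Every word of $L_M$ gives rise to at least one path. Hence (5) is a sum of nonnegative reals, and it is positive exactly when $L_M$ contains a valid word. By Lemma 8, this happens exactly when $M$ halts.

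The argument used only that all samples have the same continuous distribution function $F$, with $F(0)=1/2$. So $\beta_M$ does not depend on $\epsilon$, and it is the same for Laplace noise. ∎

## 7 Programs with One Threshold

The construction interleaves the lifetimes of two thresholds, so that one survives while the other is redrawn. With a single threshold, a redraw erases all real-valued memory. This leads to closed forms, for arbitrary while-loops.

**Theorem 10.** *Assume Schanuel's conjecture. The differential privacy problem is decidable for terminating 1-threshold programs that are centred Gaussian or Laplace.*

*Proof.* We compute every output probability as an elementary number. This suffices. Theorem 1 and numerical approximation then give the sign of each difference in (2), and afterwards the sign of each sum minus $\delta$.

Fix an input. We may assume that the program begins with a redraw. Call a control state a *renewal state* if it is terminal or is about to redraw the threshold.

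*Step 1: a change of variable.* Let $y$ denote the value of the threshold. We choose a field $\mathbb F$, an increasing change of variable $\xi=\xi(y)$, and a finite partition of its range into intervals with endpoints in $\mathbb F\cup\{\infty\}$. They will have two properties:

- On each interval, every distribution function used by the program, evaluated at $y$, is a rational function of $\xi$ over $\mathbb F$.
- Every test against an element of $\mathsf{DOM}$ has its success probability in $\mathbb F$.

For a centred Gaussian program, take $\xi=F(y)$ and $\mathbb F=\mathbb Q$.

For a Laplace program, there are finitely many rates $\lambda=\epsilon/a$. Choose a positive integer $D$ such that every $D\lambda$ is an integer. Put $\xi=e^{y/D}$, and cut the line at the points of $\mathsf{DOM}$. On each interval, the distribution function of $\mathrm{Lap}(\mu,1/\lambda)$ is

$$\tfrac12e^{-\lambda\mu}\,\xi^{D\lambda}\qquad\text{or}\qquad1-\tfrac12e^{\lambda\mu}\,\xi^{-D\lambda}.$$

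Take $\mathbb F=\mathbb Q(e^{1/D'})$, where $D'$ is a common denominator of all $\lambda\mu$ and $\mu/D$ with $\mu\in\mathsf{DOM}$. Since $e$ is transcendental, we can compute exactly in $\mathbb F$.

*Step 2: between renewals.* Fix a nonterminal renewal state $\sigma$ and the value $y$ drawn there. Until the next renewal, the control state follows a finite Markov chain whose graph does not depend on $y$. Discard the states that cannot reach a renewal state. The absorption probabilities then solve a nonsingular linear system. So, on each interval, the probability that the next renewal state is $\sigma'$ is a computable rational function of $\xi$ over $\mathbb F$.

Multiply this function by the density of $\xi$, which is also rational on the interval. The product is integrable, since it lies between zero and that density. On an unbounded interval, substitute $1/\xi$ for $\xi$. The probability of going from $\sigma$ to $\sigma'$ is now a finite sum of integrals $\int_a^bR(\xi)\,d\xi$, with $a,b\in\mathbb F$ and $R\in\mathbb F(\xi)$. By integrability, $R$ has no pole on $[a,b]$.

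Partial fractions express each integral through field operations on elements of $\mathbb F$, the poles $\alpha$ of $R$, and the principal logarithms $\operatorname{Log}\frac{b-\alpha}{a-\alpha}$. Each pole is a simple root of the square-free part of the denominator. So each integral is an elementary number that we can construct.

*Step 3: the chain of renewals.* A redraw overwrites the only stored real value, so the successive renewal states form a finite Markov chain. Its transition probabilities are elementary by Step 2, and the control graph shows which of them are positive. Solving one more nonsingular linear system gives the output probabilities as elementary numbers. ∎

## 8 Related Work

**Decidability of privacy.** The closest results are those of Barthe et al. [3] and Bhusal et al. [4]. The undecidability theorem of [3] already holds with one input bit and one output bit, but its language has integer variables and arithmetic. In such a language even the possibility of an output is undecidable, whereas for threshold programs it is graph reachability. Theorem 5 shows that the ban in [3] on real assignments inside loops cannot be relaxed to a ban on arithmetic. The notion of almost decidability, and the approximation algorithm behind Proposition 3, are from [4].

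For Boolean programs with fair coins, privacy is decidable, and its complexity is studied in [14, 5]. Chadha et al. [6, 7] decide pure privacy, up to a constant factor in the budget, for automata with Laplace noise on unbounded streams. The outputs of those automata determine the path taken. Our program instead hides its path, so that different paths can cancel. Chatterjee et al. [8] refute privacy claims using supermartingales.

**Probabilistic automata.** Equivalence of probabilistic finite automata is decidable in polynomial time [22]. The undecidability proof of Condon and Lipton [9], which builds on Freivalds [13], quantifies over an input word that spells out a computation. Akshay et al. [1] prove undecidability for stochastic timed games by encoding counters in clock values chosen by a player. The program $C_M$ has neither an input nor a player. Staton et al. [20] give a complete equational theory for loop-free Beta–Bernoulli programs. A threshold queried with its own distribution is such a process, so Theorem 4 shows that adding a coin-controlled loop with two resettable processes makes equivalence undecidable.

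**Techniques.** Several ingredients are classical. Representing signed weights by differences of probabilities goes back to Turakainen [21]. Ambainis and Watrous [2] count with rotations in quantum automata. Lemma 2 is Cauchy's coefficient formula on the closed curve $\zeta^6$. The $\mathsf{Div}$ step is a finite-state Bernoulli factory in the sense of Mossel and Peres [18]. Flajolet, Pelletier and Soria [12] use a stored uniform variable to perform integration. To our knowledge, combining these ideas to turn a resampled threshold into an exact counter with a zero test is new.

## 9 Conclusions and Future Work

For terminating Gaussian programs with loops and with finite inputs and outputs, differential privacy is almost decidable but not decidable. Finite control, two resampled thresholds and one coin-controlled loop suffice for undecidability. For claims over all input lengths or all privacy parameters, it persists with arbitrarily large slack. Under Schanuel's conjecture, two is the least number of thresholds that makes the differential privacy problem undecidable, for centred Gaussian programs and for Laplace programs.

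Three questions remain outside our results. The first is exact decidability for all loop-free DiPGauss programs. The second is the case of one threshold with Gaussians of several means or variances, where the change of variable in Theorem 10 is unavailable. The third is whether perfect privacy of geometric threshold programs becomes decidable when the number of iterations is public, since Lemma 9 relies on summing over runs of different lengths.
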